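# The Resolution Limit of Laplacian Tensors in Hypergraph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chen, Qi, and Yan cluster an $r$-uniform hypergraph by minimizing the trace of a Laplacian tensor under an orthogonality constraint. We ask how small a cluster this model can detect when their tensor is replaced by the best possible one. We allow every tensor of order $2m$ generated by a symmetric, translation invariant polynomial edge cost that is positive on nonconstant vectors. The test is a planted partition of $n$ vertices into a fixed number of clusters of size at least $\log n$, with a constant fraction of noise and expected degree $\Delta\gg\log n$. For $4\le 2m\le r$, the best resolution has order $\rho=(\log\Delta/\Delta)^{1/(m-1)}$. If a cluster has relative size $\pi$ with $\Delta^{-1/(m-1)}\ll\pi\ll\rho$, then, for all these tensors at once, every optimal solution is asymptotically orthogonal to that cluster. Conversely, the global minimizers for a suitably regularized hafnian tensor recover the partition when all relative sizes are $\gg\rho$. For orders $2m>r$, and for convex edge costs of order at least four such as that of Chang et al., the resolution is bounded below by a constant, however large $\Delta$ is. The Laplacian matrix has no such limit in this model.

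**Key words.** hypergraph clustering, Laplacian tensor, resolution limit, planted partition, hafnian, Stiefel manifold

**AMS subject classifications.** 05C65, 05C80, 15A69, 62H30, 90C35

## 1. Introduction

Clustering divides a set of objects into groups on the basis of their affinities. The groups often have very different sizes. An object may cover a small part of an image, and a moving car may carry only a few of the feature points in a video. It is therefore important to know the size above which a method finds groups reliably. Following Fortunato and Barthélemy [7], who studied this question for modularity, we call this size the resolution limit of the method.

When affinities involve several objects at once, the data form a hypergraph. Zhou, Huang, and Schölkopf [19] partition it with the eigenvectors of a Laplacian matrix. Methods that reduce the hypergraph to a matrix are well understood on planted partitions. Ghoshdastidar and Dukkipati proved their consistency [8, 9], and Cole and Zhu obtained exact recovery [5].

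A second line of work keeps a tensor of higher order. Hu and Qi [12] defined the algebraic connectivity of an even-uniform hypergraph through Z-eigenvalues. Chen, Qi, and Zhang [4] used a Z-eigenvector of a normalized Laplacian tensor for bipartitioning. Chang, Chen, Qi, and Yan [3] introduced another Laplacian tensor and treated $k$ clusters by minimizing a tensor trace on the Stiefel manifold. They observed that their model makes sense for every even order, and that order two gives the method of [19]. We know of no earlier analysis of this tensor model on planted partitions.

The tensors of [3] and [4] differ in the polynomial that assigns a cost to each edge, and many other polynomials are available. This raises the question of how well the model of [3] can perform when the polynomial is chosen optimally.

**Our contributions.** We determine the order of the best resolution. The setting is an $r$-uniform planted hypergraph with a fixed number of clusters of size at least $\log n$, a constant fraction of noise, and expected degree $\Delta\gg\log n$. The edge cost is any symmetric, translation invariant form of degree $2m$ that is positive on nonconstant vectors. For $m\ge2$, put
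$$\rho=\Big(\frac{\log\Delta}{\Delta}\Big)^{1/(m-1)}. \tag{1.1}$$

I. For $4\le2m\le r$, every optimal solution is asymptotically orthogonal to a cluster whose relative size satisfies $\Delta^{-1/(m-1)}\ll\pi\ll\rho$ (Theorem 3.4). The polynomial may be chosen after seeing both the hypergraph and the planted partition. The conclusion also holds for solutions within a constant factor of the optimum.

II. This bound has the correct order. For $4\le 2m\le r$ we construct a tensor from products of squared differences over matchings. With suitable regularization, its global minimizers recover the partition when all relative sizes are $\gg\rho$ (Theorem 4.3). We make no claim about the cost of computing these minimizers.

III. For $2m>r$, and for convex edge costs of degree at least four, the resolution does not tend to zero at all (Theorems 3.5 and 3.6). In particular, for $r\ge4$, an optimal solution of the model of [3] followed by optimal $k$-means never yields a class with fewer than $cn$ vertices, where $c>0$ is independent of $\Delta$. The Laplacian matrix recovers all the partitions considered here.

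Section 2 describes the tensors and the planted hypergraph. Section 3 proves the lower bounds, and section 4 gives the matching construction. Section 5 works out the quartic case, and section 6 lists the remaining questions.

## 2. Preliminaries

The integers $r\ge2$, $k\ge2$, $m\ge1$ and the noise level $\mu\in(0,1)$ are fixed, and $n\to\infty$. The letters $c,C$ denote positive constants that depend only on fixed parameters. They never depend on the edge form defined below. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one." For random quantities, $o(1)$ means convergence to zero in probability.

Let $V=\{1,\dots,n\}$. The average of a function over $U\subseteq V$ is $\operatorname{av}_U$, and $\operatorname{av}=\operatorname{av}_V$. A weighted $r$-uniform hypergraph gives each $r$-set $e\subseteq V$ a weight $s_e\ge0$. Its edges are the sets of positive weight, and its degrees are $d_i=\sum_{e\ni i}s_e$. We put $D=\operatorname{diag}(d_i)$ and $\mathbf y_e=(y_i)_{i\in e}$.

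**Definition 2.1.** *An edge form of degree $2m$ is a symmetric homogeneous polynomial $\phi$ of degree $2m$ in $r$ variables such that $\phi(\mathbf z+t\mathbf 1)=\phi(\mathbf z)$ for all real $t$, and $\phi(\mathbf z)>0$ for nonconstant $\mathbf z$. Its normalized Laplacian tensor is the symmetric tensor $\mathcal L_\phi$ given by*
$$\mathcal L_\phi\mathbf x^{2m}=\sum_e s_e\,\phi\big((D^{-1/(2m)}\mathbf x)_e\big).$$

These conditions are the ones behind the spectral theory of [3]. Positivity makes the zero Z-eigenvalue detect connected components, as in [3, Theorem 3.2]. Translation invariance makes the Z-eigenvectors of nonzero eigenvalues orthogonal to $D^{1/(2m)}\mathbf 1$, as in [3, Theorem 3.3]. For $2m=r$, the tensors of [3] and [4] come, respectively, from the convex edge forms
$$\kappa(\mathbf z)=\sum_{a<b}(z_a-z_b)^{2m}\qquad\text{and}\qquad\sum_a\Big(z_a-\frac1r\sum_bz_b\Big)^{2m}.$$

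Let $g_j$ be the value of $\phi$ at a vector with $j$ ones and $r-j$ zeros. These numbers form a splitting function in the sense of [17]. We have $g_0=g_r=0$, and $g_j=g_{r-j}>0$ for $0<j<r$.

The clustering model [3, (3.17)], with a general edge form, is
$$\min\ \operatorname{tr}(\mathcal L_\phi X^{2m})=\sum_{h=1}^k\mathcal L_\phi\mathbf x_h^{2m}\qquad\text{s.t. } X=[\mathbf x_1,\dots,\mathbf x_k],\quad X^\top X=I_k. \tag{2.1}$$
A feasible $X$ is a *$K$-minimizer* if its value is at most $K$ times the minimum.

The rows of $X$ are then clustered by $k$-means. For a partition $\Pi$ of $V$ into nonempty classes, let $P_\Pi$ be the orthogonal projection onto the vectors that are constant on each class. The overlap of $X$ with a set $A$ and the $k$-means cost of $\Pi$ are
$$\operatorname{ov}(X,A)=\frac{\|X^\top\mathbf 1_A\|^2}{|A|}\in[0,1],\qquad \operatorname{cost}(X,\Pi)=\|(I-P_\Pi)X\|_F^2=k-\sum_{A\in\Pi}\operatorname{ov}(X,A). \tag{2.2}$$

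Our random hypergraph mixes community edges with background edges, as does the benchmark of [13].

**Definition 2.2.** *Let $\Pi=\{S_1,\dots,S_k\}$ be a partition of $V$. Put $\pi_q=|S_q|/n$ and $N=\Delta n/r$. Draw a Poisson number, with mean $\mu N$, of uniform $r$-subsets of $V$, called background edges. For each $q$, draw a Poisson number, with mean $(1-\mu)\pi_qN$, of uniform $r$-subsets of $S_q$. All draws are independent. In the planted hypergraph, $s_e$ is the number of times $e$ is drawn.*

The weights $s_e$ are independent Poisson variables, and each degree is Poisson with mean $\Delta$. Put $\pi_{\min}=\min_q\pi_q$. **Throughout the paper we assume**
$$\Delta\gg\log n,\qquad n\pi_{\min}\ge\log n. \tag{2.3}$$
The Chernoff bound gives $d_i=(1+o(1))\Delta$ uniformly in $i$.

It is convenient to rescale. To $\mathbf x$ we associate the vector $\mathbf y$ with entries
$$y_i=\sqrt n\,(\Delta/d_i)^{1/(2m)}x_i=(1+o(1))\sqrt n\,x_i. \tag{2.4}$$
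After multiplication by $rn^{m-1}$, the objective of (2.1) becomes
$$F_\phi(X)=\sum_{h=1}^kQ_\phi(\mathbf y_h),\qquad Q_\phi(\mathbf y)=\frac1N\sum_es_e\phi(\mathbf y_e).$$
If $I_1,\dots,I_k$ are disjoint nonempty sets, the vectors $D^{1/(2m)}\mathbf 1_{I_h}$ are orthogonal. Normalizing them gives
$$\min F_\phi\le(1+o(1))\sum_{h=1}^k\Big(\frac n{|I_h|}\Big)^mQ_\phi(\mathbf 1_{I_h}). \tag{2.5}$$
Take $|I_h|=\lfloor n/k\rfloor$. Since the total weight is $(1+o(1))N$, w.h.p. every edge form satisfies
$$\min F_\phi\le C\max_jg_j. \tag{2.6}$$

We also need a standard Poincaré inequality for expanders; compare [16].

**Lemma 2.3.** *W.h.p., all $\mathbf y\in\mathbb R^n$ satisfy*
$$c\,\operatorname{av}\big((y-\operatorname{av}y)^{2m}\big)\le Q_\kappa(\mathbf y)\le C\operatorname{av}(y^{2m}).$$

*Proof.* The upper bound follows from $\kappa(\mathbf z)\le C\sum_az_a^{2m}$ and $d_i\le2\Delta$.

If $|A|\le n/2$, the weight of the edges cut by $A$ is Poisson with mean at least $\mu N|A|/n$. It is less than $\mu N|A|/(2n)$ with probability at most $\exp(-\mu\Delta|A|/(8r))$. By (2.3) and a union bound, w.h.p. this happens for no such $A$.

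Subtract a median from $\mathbf y$ to obtain $\mathbf z$. Let $f$ be the $2m$th power of the positive or the negative part of $\mathbf z$. Integrating the cut bound over the level sets of $f$ gives
$$\frac\mu2\operatorname{av}f\le\frac1N\sum_es_e\big(\max_ef-\min_ef\big)\le\frac{2m}N\sum_es_e\,\kappa(\mathbf y_e)^{1/(2m)}\max_{i\in e}|z_i|^{2m-1}.$$
By Hölder's inequality, the right side is at most $CQ_\kappa(\mathbf y)^{1/(2m)}\operatorname{av}(z^{2m})^{1-1/(2m)}$. Adding the two choices of $f$ yields $\operatorname{av}(z^{2m})\le CQ_\kappa(\mathbf y)$. Centering at the mean instead of the median costs at most a factor $2^{2m}$. ∎

## 3. Lower bounds for the hypergraph clustering model

In this section $m\ge2$. We first show that a solution which overlaps a small cluster must pay for the splittings $g_1,\dots,g_{m-1}$. We then find other sets that pay less for these splittings and nothing for the remaining ones.

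### 3.1. The cost of overlapping a small cluster

The coefficients of an edge form may have very different magnitudes, so a small change in $\mathbf y$ can change $\phi(\mathbf y_e)$ by an arbitrarily large factor. Hence we cannot approximate a solution by an indicator vector. We use exact interpolation instead, based on the barycentric spanners of [1]. Put $L=r(2m+1)+1$.

**Lemma 3.1.** *Let $A,B\subseteq V$ be disjoint sets of size $L$, and suppose that $|y_a-y_b|\ge\tau>0$ for all $a\in A$ and $b\in B$. For every edge form and every $0<j<r$, some $r$-set $e$ with $j$ vertices in $A$ and $r-j$ in $B$ satisfies*
$$\phi(\mathbf y_e)\ge(2m+1)^{-r}g_j\tau^{2m}.$$

*Proof.* Consider the vectors $(1,y_a,\dots,y_a^{2m})$ for $a\in A$. Among them, choose a basis of their span with the largest volume. By Cramer's rule, each vector is a combination of this basis with coefficients in $[-1,1]$. Remove the vertices of the basis and repeat, $r$ times in all.

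This gives disjoint sets $A_1,\dots,A_r\subset A$ of size at most $2m+1$, and at least one vertex is left. Let $u$ be the value of $\mathbf y$ at such a vertex. For every $l$ and every polynomial $p$ of degree at most $2m$,
$$|p(u)|\le\sum_{a\in A_l}|p(y_a)|.$$
Construct $B_1,\dots,B_r$ and a value $v$ in the same way. Applying these inequalities to one variable of $\phi$ at a time gives
$$g_j(u-v)^{2m}=\phi(\underbrace{u,\dots,u}_{j},v,\dots,v)\le\sum\phi(y_{i_1},\dots,y_{i_r}),$$
where the sum runs over $A_1\times\dots\times A_j\times B_{j+1}\times\dots\times B_r$. There are at most $(2m+1)^r$ terms, each with distinct indices, and $|u-v|\ge\tau$. ∎

To pass from all $r$-sets to the sampled edges, we use two published results.

* For $t\ge p$, any $t$ real polynomials of degree at most $d$ in $p$ variables have at most $(22dt/p)^p$ sign patterns in $\{-,0,+\}^t$. This is Warren's theorem [18] in the version of [10].
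* Suppose that a class of sets cuts at most $\Gamma$ different subsets out of any $t$ points. For $t$ independent samples from one distribution, the probability that the empirical frequency of some set in the class differs from its probability by more than $\delta$ is at most $8\Gamma\exp(-t\delta^2/32)$. This is the Vapnik–Chervonenkis inequality [6, Theorem 12.5].

**Proposition 3.2.** *For each $\epsilon\in(0,1)$ there are $c,\pi_*>0$ with the following property. Let $S$ be a planted cluster whose relative size satisfies $\Delta^{-1/(m-1)}\ll\pi\le\pi_*$. Then w.h.p., for every edge form and every feasible $X$ with $\operatorname{ov}(X,S)\ge\epsilon$,*
$$F_\phi(X)\ge c\,g_j\pi^{j-m}\qquad\text{for }1\le j<\min\{m,r\}. \tag{3.1}$$

*Proof.* Put $\beta=\sqrt{\epsilon/k}$ and $\pi_*=(\beta/36)^2$. After a change of sign, some column $\mathbf x$ of $X$ satisfies $\sum_{i\in S}x_i\ge\beta\sqrt{|S|}$. Define
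$$A=\Big\{i\in S:x_i\ge\frac{\beta}{2\sqrt{|S|}}\Big\},\qquad B=\Big\{i\notin S:|x_i|\le\frac2{\sqrt n}\Big\}.$$
Then $\beta\sqrt{|S|}/2\le\sum_{i\in A}x_i\le\sqrt{|A|}$, so $|A|\ge\beta^2|S|/4$. Also $|B|\ge n/4$. By (2.4), we have $y_a\ge\beta/(3\sqrt\pi)$ on $A$ and $|y_b|\le3$ on $B$. Thus the values on $A$ and $B$ are separated by
$$\tau=\frac{\beta}{4\sqrt\pi}.$$

Let $\Omega_j$ be the family of $r$-sets with exactly $j$ vertices in $S$. Put $\theta=(2m+1)^{-r}g_j\tau^{2m}$ and
$$R=\{e\in\Omega_j:\phi(\mathbf y_e)\ge\theta\}. \tag{3.2}$$
Choose uniform $L$-subsets of $A$ and $B$. Then choose $j$ vertices uniformly from the first and $r-j$ from the second. The resulting set is uniform among those with $j$ vertices in $A$ and $r-j$ in $B$. By Lemma 3.1, it lies in $R$ with probability at least $L^{-r}$. Since $|S|\to\infty$, the bounds on $|A|$ and $|B|$ give
$$|R|\ge c_1|\Omega_j|$$
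for a constant $c_1>0$.

The number $t$ of background draws in $\Omega_j$ is Poisson with mean at least $2c_2N\pi^j$, for a constant $c_2>0$. Hence w.h.p.
$$t\ge c_2N\pi^j\gg n,$$
where we used $j\le m-1$. Given $t$, these draws are independent and uniform in $\Omega_j$.

Now consider the class of all families (3.2), with $\mathbf y$, $\theta$, and the coefficients of $\phi$ as free parameters. This class does not depend on the hypergraph. It has $p=n+O(1)$ parameters, and for each $e$ the expression $\phi(\mathbf y_e)-\theta$ is a polynomial of degree at most $2m+1$ in them. By the two results above, the probability that the empirical frequency of some family is off by more than $c_1/2$ is at most
$$8\Big(\frac{22(2m+1)t}{p}\Big)^p\exp\Big(-\frac{c_1^2t}{128}\Big).$$
This tends to zero because $t\gg p$.

Therefore w.h.p., simultaneously for all $\phi$ and $X$ in the statement, at least $c_1t/2$ draws lie in $R$. Since $\phi\ge0$,
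$$F_\phi(X)\ge Q_\phi(\mathbf y)\ge\frac{c_1t\,\theta}{2N}\ge c\,g_j\pi^{j-m}.\qquad∎$$

### 3.2. A resolution limit for every Laplacian tensor

The competing solution is supported on a set that meets every edge in fewer than $m$ vertices. Krivelevich and Sudakov [14] studied such sets in random hypergraphs. We give a short greedy argument for the planted model.

Let $W$ be a largest planted cluster. Since $|W|\ge n/k$,
$$\mathbb E s_e\le C\Delta n^{1-r}\qquad\text{whenever }e\cap W\ne\emptyset. \tag{3.3}$$

**Lemma 3.3.** *Let $2\le m\le r$, and let $T$ be an integer with $\log n\le T\ll\rho n$. W.h.p., $W$ contains a set $I$ of $T$ vertices such that every edge has at most $m-1$ vertices in $I$.*

*Proof.* We build sets $\emptyset=I_0\subset I_1\subset\cdots$ in $W$. At time $t$, we have revealed $s_e$ for exactly those $e$ with $|e\cap I_t|\ge m-1$. Let $U_t$ consist of the vertices of $W\setminus I_t$ that lie in no revealed set of positive weight. We obtain $I_{t+1}$ by adding the first vertex $v$ of $U_t$. By induction, no edge has $m$ vertices in $I_{t+1}$. We stop when $t=T$ or $|U_t|<\sqrt\rho\,n$.

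Each newly revealed set contains $v$ and exactly $m-2$ vertices of $I_t$. At most $|U_t|T^{m-2}n^{r-m}$ of these sets contain another vertex of $U_t$. Let $Z_t$ be their total weight. Given the past, (3.3) shows that $Z_t$ is Poisson with mean at most $p|U_t|$, where
$$p=C\Delta T^{m-2}n^{1-m},\qquad pT=C\Delta(T/n)^{m-1}=o(\log\Delta).$$
The hypotheses imply $\rho n\to\infty$, and hence $\log\Delta=O(\log n)$. As $T\ge\log n$, it follows that $p\to0$.

Put $\xi_t=(1+rZ_t)/|U_t|$, so that $|U_{t+1}|\ge(1-\xi_t)|U_t|$. Summing over the steps before stopping,
$$\mathbb E\sum_t\xi_t\le\frac{T}{\sqrt\rho\,n}+rpT=o(\log\Delta).$$
At these steps $|U_t|\ge\sqrt n$. Since $p\to0$, the Chernoff bound shows that $\xi_t>1/2$ has conditional probability at most $\exp(-c\sqrt n)$.

By a union bound and Markov's inequality, w.h.p. all $\xi_t\le1/2$ and $\sum_t\xi_t=o(\log\Delta)$. At the stopping time, the number of available vertices is then at least
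$$\frac nk\exp\Big(-2\sum_t\xi_t\Big)=n\Delta^{-o(1)}>\sqrt\rho\,n.$$
So the process stops at $t=T$. ∎

**Theorem 3.4.** *Let $4\le2m\le r$, and fix $\epsilon\in(0,1)$ and $K\ge1$. Assume (2.3), and let $S$ be a planted cluster whose relative size satisfies*
$$\Delta^{-1/(m-1)}\ll\pi\ll\rho.$$
*Then w.h.p., for every edge form of degree $2m$ and every $K$-minimizer $X$ of (2.1), we have $\operatorname{ov}(X,S)<\epsilon$.*

*Proof.* Put $\sigma=\lceil n\sqrt{\pi\rho}\,\rceil/n$, so that $\pi\ll\sigma\ll\rho$. Apply Lemma 3.3 with $T=k\sigma n$, and split the resulting set into parts $I_1,\dots,I_k$ of size $\sigma n$.

Fix $1\le j<m$ and a set $J\subset W$ of size $\sigma n$. By (3.3), the weight of the edges with exactly $j$ vertices in $J$ is Poisson with mean at most $CN\sigma^j$. Since $N\sigma^j\gg n$, the Chernoff bound and a union bound over at most $2^n$ sets show that w.h.p. all these weights are at most $2CN\sigma^j$. This applies in particular to $I_1,\dots,I_k$.

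No edge has $m$ or more vertices in any $I_h$. Hence (2.5) gives, for every edge form,
$$\min F_\phi\le C\sum_{j=1}^{m-1}g_j\sigma^{j-m}\le C\,\frac\pi\sigma\sum_{j=1}^{m-1}g_j\pi^{j-m}.$$
The last sum is positive. If $\operatorname{ov}(X,S)\ge\epsilon$, Proposition 3.2 bounds $F_\phi(X)$ below by a constant multiple of the same sum. Since $\pi/\sigma\to0$, such an $X$ is not a $K$-minimizer for large $n$. ∎

Proposition 3.2 also restricts the splitting costs of any tensor that does detect small clusters.

**Theorem 3.5.** *Let $m\ge2$, fix $\epsilon\in(0,1)$ and $K\ge1$, and assume (2.3). There are $C,\pi^*>0$ such that, if $S$ is a planted cluster of relative size $\Delta^{-1/(m-1)}\ll\pi\le\pi^*$, then w.h.p. the following hold for all edge forms of degree $2m$.*

(1) *If some $K$-minimizer has $\operatorname{ov}(X,S)\ge\epsilon$, then*
$$g_j\le C\pi^{m-j}\max_lg_l\qquad\text{for }1\le j<\min\{m,r\}.$$

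(2) *If $2m>r$, then every $K$-minimizer has $\operatorname{ov}(X,S)<\epsilon$.*

*Proof.* (1) Combine (3.1) with (2.6).

(2) Since $g_j=g_{r-j}$, the largest $g_j$ occurs at some $1\le j\le r/2<m$. For this $j$, the inequality in (1) would give $1\le C\pi$. This is false when $\pi^*$ is small enough. ∎

One design requirement in [3] is that every cut edge have a positive cost. Part (1) shows that a tensor which detects small clusters can meet it only barely. Separating one vertex from an edge must cost at most $O(\pi^{m-1})$ times as much as the most expensive splitting.

### 3.3. Convex edge forms

For convex forms, which include those of [3, 4], we can treat all smaller clusters as well as the final $k$-means step.

**Theorem 3.6.** *Let $m\ge2$, fix $K\ge1$, and assume (2.3). W.h.p., the following hold for every convex edge form of degree $2m$ and every $K$-minimizer $X$.*

(1) *Every nonempty $A\subseteq V$ satisfies $\operatorname{ov}(X,A)\le C\sqrt{|A|/n}$.*

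(2) *Every class of an optimal $k$-means partition of the rows of $X$ has at least $cn$ vertices.*

*Proof.* (1) The function $\phi^{1/(2m)}$ is a permutation invariant seminorm. Scale it to equal one at $\mathbf e_1-\mathbf e_2$. Subtracting from $\mathbf z$ the vector with entries $a,b$ exchanged gives $(z_a-z_b)(\mathbf e_a-\mathbf e_b)$. Moreover, $\mathbf z$ differs from $r^{-1}\sum_{a<b}(z_a-z_b)(\mathbf e_a-\mathbf e_b)$ by a constant vector. The triangle inequality therefore yields
$$\tfrac12\max_{a,b}|z_a-z_b|\le\phi(\mathbf z)^{1/(2m)}\le\tfrac r2\max_{a,b}|z_a-z_b|.$$
Thus $c\kappa\le\phi\le C\kappa$.

By (2.6) and Lemma 2.3, $\operatorname{av}(y_h^{2m})\le C$ for each column. Since $m\ge2$, this gives $\|\mathbf x_h\|_4^4\le C/n$. Writing $X_i$ for the $i$th row, we obtain
$$\operatorname{ov}(X,A)\le\sum_{i\in A}\|X_i\|^2\le C\sqrt{|A|/n}. \tag{3.4}$$

(2) Suppose that a smallest class has $\alpha n$ vertices. Merge it with a largest other class, whose center has squared norm at most $k/n$. By (3.4), the cost increases by at most $C\sqrt\alpha$.

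The new partition $\Pi'$ has $k-1$ classes, so its cost is at least one by (2.2). Hence some residual $\mathbf z=(I-P_{\Pi'})\mathbf x_h$ has $\|\mathbf z\|_2^2\ge1/k$. Also $\|\mathbf z\|_4\le2\|\mathbf x_h\|_4$, and Hölder's inequality gives
$$\|\mathbf z\|_1\ge\|\mathbf z\|_2^3/\|\mathbf z\|_4^2\ge c\sqrt n.$$
The entries of $\mathbf z$ sum to zero on each class. Thus, in some class, the set $A^+$ of positive entries is a proper subset with $\sum_{i\in A^+}z_i\ge c\sqrt n$. Splitting off $A^+$ restores $k$ classes and lowers the cost by at least $(\sum_{i\in A^+}z_i)^2/|A^+|\ge c^2$. Optimality forces $C\sqrt\alpha\ge c^2$. ∎

## 4. A Laplacian tensor that attains the bound

Let $2m\le r$. Theorem 3.5 suggests starting from a polynomial with $g_1=\dots=g_{m-1}=0$. We take
$$\eta(\mathbf z)=\frac1{r!}\sum_{\omega}\prod_{l=1}^m\frac{(z_{\omega(2l-1)}-z_{\omega(2l)})^2}{2}, \tag{4.1}$$
where $\omega$ runs over the permutations of $\{1,\dots,r\}$. This is the symmetric unbiased estimator, in the sense of Halmos [11], of the $m$th power of the variance. For $2m=r$ it is a multiple of the hafnian of the matrix $((z_a-z_b)^2)_{a,b}$. For $m=1$ it gives a multiple of the Laplacian matrix of [19].

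For $m\ge2$, the polynomial $\eta$ vanishes on vectors with one nonzero entry, so it is not an edge form. We regularize it with the form of [3]:
$$\phi_\lambda=\eta+\lambda^{m-1}\kappa,\qquad\lambda>0. \tag{4.2}$$
This is an edge form. We call $\mathcal L_{\phi_\lambda}$ the *regularized hafnian tensor*.

### 4.1. Uniform estimates

Define the total variance and the variance within the planted clusters by
$$v(\mathbf y)=\operatorname{av}\big((y-\operatorname{av}y)^2\big),\qquad v_{\rm in}(\mathbf y)=\frac1n\|(I-P_\Pi)\mathbf y\|^2.$$
The next lemma uses a union bound weighted by description length, an idea familiar from learning theory [2]. We apply it to roundings of $\mathbf y$ at all scales, so that only one logarithm is lost.

**Lemma 4.1.** *Let $4\le2m\le r$, and suppose that*
$$1\ll M\ll n,\qquad M^{m-1}\log M\ll\Delta,\qquad B\ll M^{m-1}.$$
*Then, uniformly over all $\mathbf y$ with $\operatorname{av}(y^2)\le2$ and $\operatorname{av}(y^{2m})\le B$,*
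$$Q_\eta(\mathbf y)\ge\mu\,v(\mathbf y)^m+(1-\mu)\,v_{\rm in}(\mathbf y)^m-o(1). \tag{4.3}$$
*For $m=1$, (4.3) holds uniformly over all $\mathbf y$ with $\operatorname{av}(y^2)\le2$.*

*Proof.* For $m=1$, put $M=4n$. Then $M^{m-1}\log M\ll\Delta$ holds in this case too. Fix $\delta\in(0,1)$.

First we prove a counting estimate. For $\mathbf u\in\mathbb Z^n$, define
$$R(\mathbf u)=\{(a,b):|u_a-u_b|\ge1+1/\delta\},\qquad \ell(\mathbf u)=(\|\mathbf u\|_1+1)\log M+3n/M.$$
For $M\ge3$ we have $\sum_{j\in\mathbb Z}M^{-|j|}\le1+3/M$. Therefore
$$\sum_{\mathbf u\in\mathbb Z^n}\exp(-\ell(\mathbf u))\le1/M. \tag{4.4}$$

Given $\mathbf u_1,\dots,\mathbf u_m$, let $\chi(e)$ be the fraction of the orderings $(i_1,\dots,i_r)$ of $e$ such that $(i_{2l-1},i_{2l})\in R(\mathbf u_l)$ for all $l\le m$. Put
$$H=\sum_es_e\chi(e),\qquad\bar H=\sum_e(\mathbb Es_e)\chi(e).$$
Since $0\le\chi\le1$, the Poisson moment generating function gives $\mathbb E\exp(-\delta H)\le\exp(-\delta(1-\delta)\bar H)$. Thus the inequality
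$$H\ge(1-\delta)\bar H-\frac1\delta\sum_{l=1}^m\ell(\mathbf u_l) \tag{4.5}$$
fails with probability at most $\exp(-\sum_l\ell(\mathbf u_l))$. By (4.4), w.h.p. it holds for all $\mathbf u_1,\dots,\mathbf u_m$ at once. We work on this event.

Second, we round $\mathbf y$. For $t>0$, let $u_i^t$ be the integer nearest to $y_i/(\delta\sqrt t)$, with ties broken toward zero. Then
$$|y_a-y_b|\ge(1+2\delta)\sqrt t\ \Longrightarrow\ (a,b)\in R(\mathbf u^t)\ \Longrightarrow\ |y_a-y_b|\ge\sqrt t.$$
Let $w(a,b)$ be the measure of the set of $t\in(0,M]$ with $(a,b)\in R(\mathbf u^t)$. It follows that
$$(1+2\delta)^{-2}\min\{(y_a-y_b)^2,M\}\le w(a,b)\le\min\{(y_a-y_b)^2,M\}. \tag{4.6}$$

We have $|u_i^t|\le2|y_i|/(\delta\sqrt t)$, and $u_i^t=0$ for $t>4y_i^2/\delta^2$. Hence $\int_0^M|u_i^t|\,dt\le8y_i^2/\delta^2$, and
$$\int_0^M\ell(\mathbf u^t)\,dt\le C\delta^{-2}n\log M.$$
Apply (4.5) to $\mathbf u^{t_1},\dots,\mathbf u^{t_m}$ and integrate over $(0,M]^m$. Together with the upper bound in (4.6), this gives
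$$2^mQ_\eta(\mathbf y)\ge(1-\delta)\Big[\mu E_V+(1-\mu)\sum_q\pi_qE_{S_q}\Big]-\frac{CM^{m-1}\log M}{\delta^3\Delta}. \tag{4.7}$$
Here $E_U$ is the average of $\prod_lw(i_{2l-1},i_{2l})$ over the $2m$-tuples of distinct vertices of $U$. The last term in (4.7) is $o(1)$.

Third, we estimate $E_U$. Let $\bar w_U$ be the average of $w$ on $U\times U$, and choose the $m$ pairs one after another. At each step, at most $4(m-1)|U|$ ordered pairs contain a vertex already used. Since $0\le w\le M$ and $w(a,a)=0$,
$$E_U\ge\Big(\bar w_U-\frac{4(m-1)M}{|U|}\Big)_+^m. \tag{4.8}$$
Jensen's inequality then gives
$$\sum_q\pi_qE_{S_q}\ge\Big(\sum_q\pi_q\bar w_{S_q}-\frac{4k(m-1)M}n\Big)_+^m. \tag{4.9}$$
In both cases of the lemma, $(m-1)M/n\to0$.

For $m\ge2$, use (4.6) and the inequality $\min\{\zeta,M\}\ge\zeta-\zeta^m/M^{m-1}$ for $\zeta\ge0$. The average of $(y_a-y_b)^{2m}$ over $U\times U$ is at most $2^{2m}\operatorname{av}_U(y^{2m})$. Since $B\ll M^{m-1}$, we obtain
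$$\bar w_V\ge\frac{2v(\mathbf y)}{(1+2\delta)^2}-o(1),\qquad\sum_q\pi_q\bar w_{S_q}\ge\frac{2v_{\rm in}(\mathbf y)}{(1+2\delta)^2}-o(1).$$
For $m=1$ the same bounds hold, because $(y_a-y_b)^2\le4n=M$.

Substitution into (4.7)–(4.9) proves (4.3) with its two main terms multiplied by $(1-\delta)(1+2\delta)^{-2m}$. These terms are bounded and $\delta$ is arbitrary, so the lemma follows. ∎

For vectors that are constant on the planted clusters, we need the reverse inequality.

**Lemma 4.2.** *Suppose that $2m\le r$ and $N\pi_{\min}^m\to\infty$. Uniformly over all $\mathbf y$ that are constant on each planted cluster and satisfy $\operatorname{av}(y^2)\le2$,*
$$Q_\eta(\mathbf y)\le\mu\,v(\mathbf y)^m+o(1).$$

*Proof.* Let $b_q$ be the value of $\mathbf y$ on $S_q$, so that $b_q^2\le2/\pi_q$. Consider the tuples $\mathbf q\in\{1,\dots,k\}^{2m}$ with $q_{2l-1}\ne q_{2l}$ for all $l$. Let $\chi_{\mathbf q}(e)$ be the fraction of the orderings of $e$ whose first $2m$ vertices lie in $S_{q_1},\dots,S_{q_{2m}}$, respectively. Then
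$$Q_\eta(\mathbf y)=\sum_{\mathbf q}Z_{\mathbf q}\prod_{l=1}^m\frac{(b_{q_{2l-1}}-b_{q_{2l}})^2}2,\qquad Z_{\mathbf q}=\frac1N\sum_es_e\chi_{\mathbf q}(e).$$
The variables $Z_{\mathbf q}$ do not depend on $\mathbf y$, and only background edges contribute to them. Hence
$$\mathbb EZ_{\mathbf q}\le(1+o(1))\,\mu\prod_{i=1}^{2m}\pi_{q_i},\qquad\operatorname{Var}Z_{\mathbf q}\le\frac{\mathbb EZ_{\mathbf q}}N.$$

Put $p_{\mathbf q}=\prod_l\min\{\pi_{q_{2l-1}},\pi_{q_{2l}}\}$. The coefficient of $Z_{\mathbf q}$ is at most $C/p_{\mathbf q}$, and
$$\operatorname{Var}(Z_{\mathbf q}/p_{\mathbf q})\le\frac C{Np_{\mathbf q}}\le\frac C{N\pi_{\min}^m}\to0.$$
By Chebyshev's inequality, replacing each $Z_{\mathbf q}$ by its mean changes the sum by $o(1)$, uniformly in $\mathbf y$. Finally, $\frac12\sum_{q,q'}\pi_q\pi_{q'}(b_q-b_{q'})^2=v(\mathbf y)$. ∎

### 4.2. Recovery results

Case (b) of the next theorem is a consistency statement of a known kind [8, 15]. It is included so that matrices and tensors can be compared on the same hypergraphs.

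**Theorem 4.3.** *Assume (2.3) and one of the following conditions.*

(a) *$4\le2m\le r$ and $\phi=\phi_\lambda$, where $\max\{\rho,1/n\}\ll\lambda\ll\pi_{\min}$.*

(b) *$m=1$ and $\phi=\eta$.*

*Then the following hold uniformly over the global minimizers $X$ of (2.1).*

(1) *The planted partition satisfies $\operatorname{cost}(X,\Pi)=o(1)$.*

(2) *Every partition into $k$ classes whose $k$-means cost is within a fixed factor of the optimum can be numbered $\hat S_1,\dots,\hat S_k$ so that $|\hat S_q\triangle S_q|=o(|S_q|)$ for all $q$.*

*Proof.* (1) We first bound the minimum. The $k$-dimensional span of the vectors $D^{1/(2m)}\mathbf 1_{S_q}$ contains the unit vector $\mathbf t_0$ in the direction of $D^{1/(2m)}\mathbf 1$. Choose an orthonormal basis of this span whose members all have inner product $k^{-1/2}$ with $\mathbf t_0$. By (2.4), the associated vectors $\mathbf y$ are constant on the clusters and satisfy
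$$\operatorname{av}(y^2)=1+o(1),\qquad v(\mathbf y)=1-\frac1k+o(1),\qquad\operatorname{av}(y^{2m})\le C\pi_{\min}^{1-m}.$$
In case (a), Lemma 2.3 bounds their regularization terms by $C(\lambda/\pi_{\min})^{m-1}=o(1)$. In both cases
$$N\pi_{\min}^m=\frac1r(\Delta\pi_{\min}^{m-1})(n\pi_{\min})\to\infty.$$
Lemma 4.2 therefore gives
$$\min F_\phi\le\mu k(1-1/k)^m+o(1). \tag{4.10}$$

Now let $X$ be a minimizer. In case (a), (4.10) and Lemma 2.3 imply $\operatorname{av}(y_h^{2m})\le B:=C\lambda^{1-m}$ for each $h$. Put
$$M=\big(\lambda\max\{\rho,1/n\}\big)^{-1/2}.$$
Then $M\lambda\to\infty$, $M\ll n$, and $M^{m-1}\ll\Delta/\log\Delta$. So $M$ and $B$ meet the hypotheses of Lemma 4.1. In case (b), that lemma applies directly. In both cases,
$$F_\phi(X)\ge\mu\sum_hv(\mathbf y_h)^m+(1-\mu)\sum_hv_{\rm in}(\mathbf y_h)^m-o(1). \tag{4.11}$$

By (2.4),
$$\sum_hv(\mathbf y_h)=k-\operatorname{ov}(X,V)+o(1)\ge k-1-o(1).$$
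By convexity, the first term of (4.11) is at least $\mu k(1-1/k)^m-o(1)$. Comparing with (4.10), we find $v_{\rm in}(\mathbf y_h)=o(1)$ for all $h$. Hence
$$\operatorname{cost}(X,\Pi)=\sum_hv_{\rm in}(\mathbf y_h)+o(1)=o(1).$$

(2) Let $\Pi'$ be such a partition. Its cost is $o(1)$ by (1). For any partition into $k$ classes, the squared Frobenius distance between its projection and $XX^\top$ equals twice its cost. Thus $\|P_{\Pi'}-P_\Pi\|_F=o(1)$.

Let $\hat S_q$ be the union of the classes of $\Pi'$ that have more than half of their vertices in $S_q$. Then
$$|\hat S_q\triangle S_q|=\sum_{A\in\Pi'}\min\{|A\cap S_q|,|A\setminus S_q|\}\le2\|(I-P_{\Pi'})\mathbf 1_{S_q}\|^2=o(|S_q|).$$
The $k$ sets $\hat S_q$ are disjoint and w.h.p. nonempty. Each is therefore a single class of $\Pi'$. ∎

We can now state the classification. Say that a sequence of edge forms *has resolution* $\sigma=\sigma(n)$ if conclusion (1) of Theorem 4.3 holds for every sequence of planted partitions with $\pi_{\min}\ge\sigma$.

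**Theorem 4.4.** *Let $\Delta\gg\log n$ and $(\log n)/n\le\sigma\le1/(2k)$.*

(1) *In degree $2$, the Laplacian matrix has resolution $\sigma$.*

(2) *In degree $2m$ with $4\le2m\le r$, some sequence of edge forms has resolution $\sigma$ if $\sigma\gg\rho$, and none does if $\sigma\ll\rho$.*

(3) *There is a constant $\sigma_0>0$, independent of $\Delta$, such that if $\sigma\le\sigma_0$, no sequence of edge forms of degree $2m>r$ has resolution $\sigma$. The same holds for convex edge forms of degree $2m\ge4$.*

*Proof.* (1) This is Theorem 4.3(b).

(2) If $\sigma\gg\rho$, apply Theorem 4.3(a) with $\lambda=(\sigma\max\{\rho,1/n\})^{1/2}$. If $\sigma\ll\rho$, plant one cluster of size
$$\Big\lceil n\big(\rho\max\{\sigma,\Delta^{-1/(m-1)}\}\big)^{1/2}\Big\rceil$$
and divide the remaining vertices evenly. Then $\pi_{\min}\ge\sigma$ for large $n$, and Theorem 3.4 applies. By (2.2), every minimizer has $\operatorname{cost}(X,\Pi)\ge1-o(1)$.

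(3) Plant one cluster of size $\lceil\sigma_0n\rceil$ and divide the remaining vertices evenly. For small $\sigma_0$, Theorem 3.5(2) or Theorem 3.6(1) shows that w.h.p. every minimizer has overlap at most $1/2$ with this cluster. Hence $\operatorname{cost}(X,\Pi)\ge1/2$. ∎

## 5. A simple example

We illustrate the results for $r=2m=4$ and $k=2$. Here
$$\eta(\mathbf z)=\tfrac1{12}\big[(z_1-z_2)^2(z_3-z_4)^2+(z_1-z_3)^2(z_2-z_4)^2+(z_1-z_4)^2(z_2-z_3)^2\big].$$
Let the smaller cluster have fixed relative size $\pi$, and put $q=\pi(1-\pi)$. Compare two vectors with two values and variance one. The first follows the planted partition, and the second cuts each cluster in half. As $n\to\infty$, their expected costs $\mathbb EQ_\phi$ tend to
$$\mu\Big(\frac{4g_1(1-2q)}q+6g_2\Big)\qquad\text{and}\qquad8g_1+6g_2.$$

**Table 1.** *Limiting expected costs of the two vectors.*

| Polynomial | $g_1$ | $g_2$ | Planted partition | Halving both clusters |
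|---|---|---|---|---|
| $\kappa$, from [3] | $3$ | $4$ | $12\mu/q$ | $48$ |
| $\eta$ | $0$ | $1/6$ | $\mu$ | $1$ |

The tensor of [3] prefers the uninformative cut as soon as $\pi(1-\pi)<\mu/4$. The hafnian prefers the planted cut for every $\pi$ and every $\mu<1$.

For $\phi_\lambda$ we have $g_1=3\lambda$. The condition $\lambda\ll\pi$ keeps the extra cost of the planted cut, which is about $12\mu\lambda/\pi$ for small $\pi$, negligible. A set of small relative size $\sigma$ that meets every edge at most once costs about $12\lambda/\sigma$. The condition $\lambda\gg\rho$ makes such sets expensive when $\sigma=O(\rho)$. The two conditions are compatible exactly when $\pi\gg\log\Delta/\Delta$.

## 6. Conclusions

We determined the order of the best resolution of the clustering model of [3], over all edge forms, on planted hypergraphs satisfying (2.3). For tensor orders $4\le2m\le r$ it is $(\log\Delta/\Delta)^{1/(m-1)}$, and a regularized hafnian attains it. The convex tensors of [3, 4] have a constant resolution limit for $r\ge4$. For even $r$, the order $2m=r$ chosen in [3] is the largest one for which any edge form achieves a resolution tending to zero.

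Two questions remain. First, Theorem 3.4 concerns clusters just below the resolution limit. It does not exclude a nonconvex form tuned to one particular size $\pi=O(\Delta^{-1/(m-1)})$, although that form would fail at some larger sizes. Second, Theorem 4.3 concerns global minimizers. It would be useful to know whether the gradient method on the Stiefel manifold used in [3] reaches the same resolution with the regularized hafnian tensor.
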